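# The Alphabet Threshold for Learning Pregroup Grammars from Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Foret and Tellier showed, with a limit point over five symbols, that rigid simple pregroup grammars of order 1/2 cannot be learned from strings in Gold's model. This paper determines how far that theorem extends. Four symbols and two primitive categories are enough. They even carry a chain of languages, ordered like the rationals, in which every member is a limit point, so that no randomized learner has a success probability bounded away from zero. Both numbers are optimal: with three symbols, or with one primitive category, rigid simple grammars of order 1/2 are learnable without any bound on their width. We also determine whether $k$-valued pregroup grammars are learnable from strings for every $k$, every positive order and every alphabet of at least two symbols, both with and without an order on the primitive categories.

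**Keywords:** Pregroup grammars, identification in the limit, limit points, characteristic samples, Christoffel words.

## 1. Introduction

Pregroup grammars (PGs) [12] attach categories to the symbols of a lexicon and recognize sentences by cancelling adjoints. Kanazawa [11] proved that classical categorial grammars with at most $k$ categories per symbol are learnable from strings. This fails for Lambek grammars and for PGs [9, 4]. The sharpest negative result for PGs that we know of is Theorem 3.1 of Béchet, Foret and Tellier [5], which goes back to [3]. It gives a limit point for rigid simple PGs of order 1/2, the least positive order. It uses five symbols and four primitive categories, and a remark lowers the latter number to three.

That theorem leaves two questions. The first is how small an unlearnable class can be. The second is how badly learning fails. The example of [5] consists of one infinite language and a sequence of finite ones, so a learner that tosses a single coin identifies each of them with probability 1/2.

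We answer both questions. For rigid grammars, the least number of symbols at which learning from strings becomes impossible is as follows.

| | simple PGs | PGs with ordered primitive categories |
|---|---|---|
| order 1/2 | 4 | 3 |
| order 1 or more | 2 | 2 |

At order 1/2 the change is abrupt. Below the threshold, an algorithm learns the whole class. From the threshold on, no learner guarantees any fixed positive probability of success, even if it is not computable and its conjectures may be wrong on finitely many strings.

The positive results are not covered by those of [5], which bound the width or impose a pattern with a single atom of exponent 0. The closest other results are Seginer's on rigid classical grammars with two letters [16], Yokomori's on very simple grammars [19], and those of Wakatsuki, Teraguchi and Tomita on restricted one-counter automata [18]. In the last two settings a letter removes one stack symbol, whereas here it may inspect and remove arbitrarily many.

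Section 2 describes parsing at order 1/2, and Section 3 states the classification. Section 4 gives the counterexamples, the main one being built from Christoffel words. Section 5 shows that they cannot be made smaller.

## 2. Pregroup grammars

### 2.1. Background

**Definition 2.1 (Categories).** Let $(P,\le)$ be a finite poset of *primitive categories*. An *atom* is an expression $p^{(i)}$ with $p\in P$ and $i\in\mathbb Z$. We write $p^l,p,p^r$ for $p^{(-1)},p^{(0)},p^{(1)}$. A *category* is a finite sequence of atoms, and its *width* is its length. A *contraction* deletes a factor $p^{(i)}q^{(i+1)}$, provided that $p\le q$ if $i$ is even and $q\le p$ if $i$ is odd.

**Definition 2.2 (Grammars).** A PG $G$ over a finite alphabet $\Sigma$ consists of such a poset, an element $s\in P$, and a finite, possibly empty, set of categories for each symbol. A string is a *sentence* if one can choose a category for each of its symbols so that their concatenation contracts to some primitive $p\le s$. The set of sentences is $\mathcal L(G)$.

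This agrees with the definition by free pregroups [5, Corollary 2.6]. Membership is decidable, and $\mathcal L(G)$ is context-free [8]. The empty string $\varepsilon$ is never a sentence.

**Subclasses.** We use the terms of [5]. A PG is *simple* if the order on $P$ is equality. It is *$k$-valued* if no symbol has more than $k$ categories, and *rigid* if it is 1-valued. It has *order $n$* if its exponents lie in $[-n,n]$, and *order $n+1/2$* if they lie in $[-n-1,n]$. The classes grow with $k$, with the order and with $\Sigma$.

### 2.2. Parsing at order 1/2

Let $G$ be rigid of order 1/2, so that its atoms have the form $p$ or $p^l$. A *stack* is a word of $P^*$ with its top on the right, and the top has depth 0. We read atoms from left to right:

- $p^l$ pushes $p$;
- $q$ removes the top $p$ if $q\le p$, and blocks if $q\not\le p$ or the stack is empty.

A string *runs* from a stack if its symbols have categories and their concatenation can be read without blocking.

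**Lemma 2.3.** *A string is a sentence iff it runs from the stack $s$ and leaves the empty stack.*

*Proof.* A category $X$ contracts to some $p\le s$ iff $X=YpZ$, where $p\le s$ and both $Y$ and $Z$ contract to the empty sequence. This says that $s^lX$ contracts to the empty sequence. The only contractions delete $p^lq$ with $q\le p$. The condition is therefore that $s^lX$ is well bracketed with compatible pairs, which is what the stack checks. ∎

**Weights.** The *weight* $h_G(x)$ of a symbol is the number of atoms of exponent $-1$ in its category minus the number of atoms of exponent 0. It is 0 if $x$ has no category. We extend $h_G$ additively to strings, so it is a linear form on their Parikh vectors (the vectors of letter counts). By Lemma 2.3,

$$h_G(w)=-1\ \text{ for every sentence } w,\qquad 1+h_G(u)\ge0\ \text{ for every prefix } u \text{ of a sentence.}\tag{1}$$

**Rules.** Suppose that $G$ is also simple. A string that runs from some stack then acts as a *rule* $\alpha\Rightarrow\beta$: it runs exactly from the stacks $\delta\alpha$, and it turns $\delta\alpha$ into $\delta\beta$. Its weight is $|\beta|-|\alpha|$. Conversely, the rule $p_1\cdots p_i\Rightarrow q_1\cdots q_j$ is realized by the category $p_i\cdots p_1\,q_1^l\cdots q_j^l$. We may therefore specify a grammar by giving one rule per symbol.

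For a symbol $x$ with rule $\alpha\Rightarrow\beta$, put $\eta(x)=\alpha^{-1}\beta$ in the free group on $P$, and extend $\eta$ multiplicatively. If $u$ runs from $\gamma$, the resulting stack equals $\gamma\,\eta(u)$ in that group.

## 3. Learning

### 3.1. Background

A learner maps finite sequences of strings to grammars. It *identifies* a nonempty language $L$ if, on every enumeration of $L$, its conjectures converge to a grammar for $L$ [10]. A class of grammars is *learnable from strings* if a computable learner with conjectures in the class identifies all its nonempty languages.

A language of a class is a *limit point* if it is the union of a strictly increasing sequence of languages of the class. A class with a limit point is not learnable [11].

**Characteristic samples.** A finite set $T\subseteq L$ is a *characteristic sample* for $L$ in a class if every language of the class that contains $T$ contains $L$. The next lemma is standard (see [1, 2, 11]).

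**Lemma 3.1.** *A recursively enumerable class of PGs is learnable from strings if each of its languages has a characteristic sample in the class.*

*Proof.* Enumerate the class as $G_1,G_2,\dots$ After $n$ examples, call $i\le n$ *live* if $G_i$ generates them all. Output $G_i$ for the least live $i$ such that all live grammars generate the sentences of $G_i$ of length at most $n$. Output $G_1$ if there is no such $i$.

Let $i_0$ be the least index of the target $L$. For large $n$, the index $i_0$ is live and every live grammar generates a superset of $L$, so $i_0$ passes the test. A live $i<i_0$ then has a sentence outside $L$, and it fails once $n$ reaches the length of that sentence. ∎

**Randomized learners.** Our negative results at order 1/2 hold for a much weaker notion of success. A *randomized learner* (compare [15]) is a random function from finite sequences to grammars, not necessarily computable. A conjecture is *nearly correct* for $L$ if its language differs from $L$ by a finite set. The learner *approaches $L$ with probability $\theta$* if, on every enumeration of $L$, with probability at least $\theta$ all but finitely many conjectures are nearly correct.

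**Definition 3.2 (Crowded family).** A nonempty family of languages is *crowded* if, for every member $L$ and every finite $T\subseteq L$, there is a member $L'$ with $T\subseteq L'\subseteq L$ and $L\setminus L'$ infinite.

**Lemma 3.3.** *Let $\theta>0$. No randomized learner approaches every member of a crowded family with probability $\theta$.*

*Proof.* We iterate the locking argument of Blum and Blum [7]. Suppose that such a learner exists. Say that a finite sequence over $L$ *locks* $L$ if, on it and on all its extensions over $L$, the conjecture is nearly correct for $L$ with probability at least $\theta/2$.

Every finite sequence over a member $L$ extends to one that locks $L$. Otherwise we could alternately append the next element of $L$ and extend to a sequence on which the probability is below $\theta/2$. On the resulting enumeration, each event "nearly correct from step $j$ on" would have probability at most $\theta/2$. So would the increasing union of these events, a contradiction.

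Choose a member $L_1$ and a sequence that locks it. Choose a member $L_2\subseteq L_1$ that contains this sequence, with $L_1\setminus L_2$ infinite, and extend the sequence to lock $L_2$. After $j$ steps, one sequence locks $L_1,\dots,L_j$. No conjecture is nearly correct for two of these languages. Hence $j\theta/2\le1$ for every $j$, which is absurd. ∎

The lemma also rules out finite teams of learners in which one member must succeed, since a member can be chosen at random.

### 3.2. The classification

**Theorem 3.4.** *Let $|\Sigma|\ge2$, $k\ge1$ and $o\in\{1/2,1,3/2,\dots\}$.*

1. *The $k$-valued simple PGs of order $o$ over $\Sigma$ are learnable from strings iff $k=1$, $o=1/2$ and $|\Sigma|\le3$. Two primitive categories suffice in every negative case.*
2. *The $k$-valued PGs of order $o$ over $\Sigma$, with arbitrary finite posets, are learnable from strings iff $k=1$, $o=1/2$ and $|\Sigma|=2$.*
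3. *For every $\Sigma$, the rigid PGs of order $1/2$ with $P=\{s\}$ are learnable from strings.*
4. *For $o=1/2$, every unlearnable class in 1 and 2 generates a crowded family.*

The proof is assembled at the end of Section 5.

## 4. Non-learnability from strings

### 4.1. A dense chain of limit points on four symbols

We identify finite binary trees with their codes. A leaf is $c$, and a tree with subtrees $t_1,t_2$ is $b\,t_1t_2\,d$.

A node is *marked* if it is the root or a left child. A *segment* is a downward path of internal nodes whose first node is marked. It is *rooted* if it starts at the root. We write $\ell$ for its number of nodes and $\mu$ for its number of marked nodes.

For a rational $\rho>1$, a tree is *$\rho$-admissible* if

$$\ell<\rho\mu\ \text{ on rooted segments},\qquad \ell<\rho\mu+1\ \text{ on the other segments}.\tag{2}$$

Put $L_\rho=\{a\,t\,c\mid t\text{ is }\rho\text{-admissible}\}$.

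**Theorem 4.1.** *For every rational $\rho>1$, the language $L_\rho\subseteq\{a,b,c,d\}^*$ is generated by a rigid simple PG of order $1/2$ with two primitive categories. Moreover,*
$$L_\rho=\bigcup_{1<\rho'<\rho}L_{\rho'},$$
*and $L_\rho\setminus L_{\rho'}$ is infinite whenever $1<\rho'<\rho$.*

**Construction of the grammar.** Write $\rho=n/m$ in lowest terms, and choose integers $M,N$ with
$$Nm-Mn=1,\qquad M\ge4m .$$
Since $M$ and $N$ are coprime, $i\mapsto i+N$ is a single cycle on $\mathbb Z/M\mathbb Z$. Deleting the arrows that leave $-1$ and $-2$ splits this cycle into two paths. Colour one path 0 and the other 1. We obtain an $M$-periodic map $\chi:\mathbb Z\to\{0,1\}$ such that

$$\chi(i+N)\ne\chi(i)\iff i\equiv-1\text{ or }-2\pmod M .\tag{3}$$

Put
$$W_j=\chi(j-1)\cdots\chi(1)\chi(0),\qquad E=W_M,\qquad K=W_N .$$
This is the classical construction of Christoffel words. The word $W_{M+N-2}$ has periods $M$ and $N$ without being constant, which is the extremal case of the Fine–Wilf theorem [14]. We only use (3) and the identity $W_{j+M}=W_jE$.

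Let $G_\rho$ be the following grammar. For the moment it has three primitive categories $s,0,1$.

| symbol | rule |
|---|---|
| $a$ | $s\Rightarrow KK$ |
| $b$ | $W_2EK\Rightarrow W_2KK$ |
| $c$ | $K\Rightarrow\varepsilon$ |
| $d$ | $\varepsilon\Rightarrow E$ |

The *credit* of $\gamma\in\{0,1\}^*$ is the largest $j$ such that $\gamma$ ends with $W_j$. A word of credit $j$ is *regular* if it equals $W_j$ or ends with $\chi(-2)W_j$. The first lemma shows that credit behaves like a counter with a ceiling.

**Lemma 4.2.** *Let $\gamma$ be regular with credit $j$.*

*(i) The word $\gamma K$ is regular with credit $\min(j,M-2)+N$.*

*(ii) If $j\ge M$, then $\gamma=\gamma'E$, where $\gamma'$ is regular with credit $j-M$.*

*Proof.* Part (ii) follows from periodicity. For (i), we compare the letter at depth $i$ in $\gamma$ with $\chi(N+i)$. By (3), the latter equals $\chi(i)$ for $0\le i<M-2$ and differs from it for $i=M-2$.

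- If $j<M-2$, the first $j$ comparisons succeed. Then either $\gamma$ is exhausted, or its next letter is $\chi(-2)\ne\chi(j)=\chi(N+j)$.
- If $j>M-2$, the first failure occurs at depth $M-2$, where $\gamma$ has the letter $\chi(-2)$.
- If $j=M-2$, then $\gamma$ cannot end with $\chi(-2)W_j=W_{j+1}$. Hence $\gamma=W_{M-2}$ and $\gamma K=W_{N+M-2}$. ∎

**Lemma 4.3.** *The sentences of $G_\rho$ are the strings $a\,t\,c$ such that $t$ is a tree that runs from $KK$.*

*Proof.* The word $KE=W_{N+M}$ has credit $N+M$, whereas $EK$ has credit $N+M-2$. So $E$ and $K$ do not commute. Two non-commuting elements of a free group form a free basis of the subgroup they generate. In this basis,
$$\eta(b)=K^{-1}E^{-1}K^2,\qquad \eta(c)=K^{-1},\qquad \eta(d)=E .$$
In particular $\eta(bccd)=\eta(c)$, and $\eta(t)=K^{-1}$ for every tree $t$.

Let $w\in\{b,c,d\}^*$ be such that $\eta(w)$ is a power of $K$. If $w$ contains $b$ or $d$, two consecutive occurrences of $E^{\pm1}$ must cancel. A factor $dc^jb$ separates them by $K^{-j-1}$, and a factor $bc^jd$ separates them by $K^{2-j}$. So $w$ contains $bccd$. Replacing this factor by $c$ and using induction, we see that $w$ is a concatenation of $j$ trees, where $\eta(w)=K^{-j}$.

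Only $a$ removes $s$, and no rule pushes $s$. A sentence therefore has the form $uav$ with $u,v\in\{b,c,d\}^*$, $\eta(u)=1$ and $\eta(v)=K^{-2}$. Thus $u$ is empty and $v=tt'$ for two trees $t,t'$. The tree $t'$ runs from $K$, which is too short for the rule of $b$, so $t'=c$.

Conversely, a tree that runs from $KK$ leaves $K$, and $c$ then empties the stack. ∎

**Lemma 4.4.** *A tree runs from $KK$ iff*
$$M\ell-N\mu\le-2\ \text{ on rooted segments},\qquad M\ell-N\mu\le M-4\ \text{ on the other segments}.\tag{4}$$

*Proof.* A tree that runs from $\gamma K$ leaves $\gamma$. A leaf always runs from $\gamma K$. The tree $bt_1t_2d$ runs from $\gamma K$ iff the following hold:

- $\gamma$ ends with $W_2E=W_{M+2}$, say $\gamma=\gamma'E$;
- $t_1$ runs from $(\gamma'K)K$, and $t_2$ runs from $\gamma'K$.

Label the root by $K$. Label the left and right children of a node labelled $\gamma'E$ by $\gamma'K$ and $\gamma'$. Then the tree runs iff, in this top-down labelling, every internal node receives a label of credit at least $M+2$.

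Let $r$ be the credit of a node minus $M$, so that the requirement is $r\ge2$. All labels are regular by Lemma 4.2, and the same lemma computes $r$. At the root, $r=N-M$. Below a node with value $r\ge2$, the left child has value $\min(r,M-2)+N-M$ and the right child has value $r-M$.

By induction, the value at an internal node is the minimum, over the segments ending there, of
$$N\mu-M\ell\ \text{ for the rooted segment},\qquad N\mu-M\ell+M-2\ \text{ for the others}.$$
Requiring all these numbers to be at least 2 gives (4). ∎

The slope $N/M$ in (4) is strictly greater than $\rho$. The two systems of inequalities nevertheless define the same trees.

**Lemma 4.5.** *A tree satisfies (4) iff it is $\rho$-admissible.*

*Proof.* For a segment, put $e=m\ell-n\mu$. Condition (2) says that $e\le-1$ on rooted segments and $e\le m-1$ on the others. We also have
$$m(M\ell-N\mu)=Me-\mu .\tag{5}$$

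Suppose that (2) holds. On rooted segments, (5) is at most $-M\le-4m$. On the others it is at most $M(m-1)\le m(M-4)$. So (4) holds.

Suppose that (2) fails, and take a shortest violating segment. We claim that $\mu\le m$. Otherwise, cut the segment just before its $(m+1)$-th marked node. Both parts are segments and satisfy (2). Let $e'$ and $e''$ be their values, so that $e=e'+e''$ and $e''\le m-1$. The first part has exactly $m$ marked nodes, so $m$ divides $e'$. Hence $e'\le-m$ in the rooted case and $e'\le0$ in the other case. In both cases the whole segment satisfies (2), a contradiction.

If this violating segment is rooted, then $e\ge0$, and (5) gives $M\ell-N\mu\ge-1$. If it is not rooted, then $e\ge m$, and (5) gives $M\ell-N\mu\ge M-1$. Either way (4) fails. ∎

*Proof of Theorem 4.1.* Lemmas 4.3 to 4.5 give $\mathcal L(G_\rho)=L_\rho$.

To use only two primitive categories, replace 0 by $pp$ and 1 by $sp$ in all rules. Every reachable stack is then a sequence of these blocks, possibly preceded by $s$. Its top is $s$ only if the whole stack is $s$. The rules of $b,c,d$ read and write whole blocks of length two, aligned from the top. So the runs are unchanged.

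The inequalities (2) become weaker as $\rho$ grows. They are strict, and a tree has finitely many segments. This gives the formula for the union.

Finally, let $\rho'<\lambda<\rho$. Consider the tree whose internal nodes form a single branch made of $j$ consecutive parts. The $i$-th part is a marked node followed by right children, and it has $\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor\ge1$ nodes in all. Every segment has $\ell<\lambda\mu+1$, and rooted segments have $\ell\le\lambda\mu$. So the tree is $\rho$-admissible. The whole branch has $\mu=j$ and $\ell=\lfloor j\lambda\rfloor$, which is at least $\rho'j$ for all large $j$. These trees give infinitely many elements of $L_\rho\setminus L_{\rho'}$. ∎

**Example 4.6.** For $\rho=2$, take $M=4$, $N=9$, $E=1000$ and $K=010001000$. An internal node needs credit at least 6. The root has credit 9 and its right child has credit 5, so that child is a leaf. Every left child has credit 11, and its successive right descendants have credits 7 and 3.

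**Corollary 4.7.** *The languages $L_\rho$ form a crowded family in which every member is a limit point. For every randomized learner and every $\theta>0$, the set of $\rho$ such that the learner approaches $L_\rho$ with probability $\theta$ is nowhere dense.*

*Proof.* The first sentence follows from Theorem 4.1. If the set were dense in an open interval, its elements in that interval would also index a crowded family, contrary to Lemma 3.3. ∎

**Corollary 4.8.** *Over two symbols, the 2-valued simple PGs of order $1/2$ with two primitive categories generate a crowded family.*

*Proof.* Give a symbol $x$ the categories of $a$ and $b$, and give a symbol $y$ those of $c$ and $d$. The new language is the image of $L_\rho$ under this renaming. Trees are now coded by $S\to y\mid xSSy$, and this code can be decoded from left to right. So the renaming is injective on the strings $a\,t\,c$, and the images form a crowded family. ∎

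### 4.2. Ordered primitive categories: three symbols

An order on $P$ lets a category test some stack positions and ignore others. This saves one symbol.

**Theorem 4.9.** *Over three symbols, the rigid PGs of order $1/2$ on $P=\{q,r,s\}$, with $q<s$ as the only strict inequality, generate a crowded family.*

*Proof.* Let $F\subseteq\{1,\dots,n\}$. For $0\le j\le n$, put $t_j=s$ if $j\in F$ and $t_j=q$ otherwise. Assign the categories
$$a\mapsto q\,(s^l)^n\,q^l\,r^l,\qquad b\mapsto r\,s^l\,r^l,\qquad c\mapsto r\,t_0t_1\cdots t_n .$$
The atom $q$ removes either $q$ or $s$, while the atom $s$ removes only $s$.

No symbol runs from the empty stack. From a stack $\delta p\in\{q,s\}^+$ only $a$ runs, and while $r$ is on top only $b$ and $c$ can run. The string $ab^j$ turns $\delta p$ into $\delta\,s^nq\,s^jr$. A following $c$ blocks exactly when an atom $s$ meets the displayed $q$, that is, when $j\in F$. Otherwise it leaves a stack over $\{q,s\}$ of height $|\delta|+j$.

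The sentences are therefore the strings $ab^{j_1}c\cdots ab^{j_i}c$ in which no exponent belongs to $F$ and the sums $1+(j_1-1)+(j_2-1)+\cdots$ first reach 0 at the last term. These are the preorder codes of the ordered trees that have no node with arity in $F$.

Given finitely many such trees, add to $F$ a new positive integer that is not an arity in any of them. This keeps the given trees and removes infinitely many others. ∎

### 4.3. Order 1: two symbols

The last example is elementary. It adapts the alternation of two primitive categories used by Foret and Le Nir [9].

**Proposition 4.10.** *Over two symbols, the rigid simple PGs of order 1 with two primitive categories have a limit point.*

*Proof.* Let $G_n$ assign $p\,p^ls\,s^l$ to $a$ and $(s\,s^rp\,p^r)^n s$ to $b$. Let $G_*$ assign $s\,s^l$ to $a$ and $s$ to $b$.

Contractions preserve the number of atoms $s$ minus the number of atoms $s^l$ and $s^r$. So in each grammar a sentence contains exactly one $b$. A final $s^l$ cannot be contracted, so the sentence has the form $a^jb$. All such strings are sentences of $G_*$.

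Both $(p\,p^ls\,s^l)(s\,s^rp\,p^r)$ and $s\,s^rp\,p^r$ contract to the empty sequence. Hence $a^jb\in\mathcal L(G_n)$ for $j\le n$.

Conversely, no two adjacent atoms of $(p\,p^ls\,s^l)^j$ contract. So no two atoms of this factor are ever deleted together, since an innermost such pair would be adjacent. Each of its $j$ atoms $p$ must then be deleted with a different $p^r$ from the category of $b$, which gives $j\le n$.

Thus $\mathcal L(G_n)=\{a^jb\mid j\le n\}$, and $\mathcal L(G_*)=a^*b$ is a limit point. ∎

## 5. Learnability from strings

Throughout this section, grammars are rigid and of order 1/2.

### 5.1. Pumps

A *pump* of a language $L$ is a pair $(u,v)$ such that $uv^j$ is a prefix of a string of $L$ for every $j\ge0$. By (1), a grammar $G$ that generates all of $L$ has $h_G(v)\ge0$. For simple grammars, these signs are all that a suitable finite sample leaves undecided.

Inclusion of a context-free language in a Dyck language is known to be decidable [6, 17], and longest common suffixes are used for this purpose in [13]. We use the same kind of argument to obtain one sample that works for all grammars, whatever their width.

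**Lemma 5.1.** *Let $L\subseteq\Sigma^+$ be nonempty and context-free. There are a finite set $T\subseteq L$ and a finite set $\Pi$ of pumps of $L$ such that, for every simple $G$ with $T\subseteq\mathcal L(G)$,*
$$L\subseteq\mathcal L(G)\iff h_G(v)\ge0\ \text{ for all }(u,v)\in\Pi .$$

*Proof.* Take a grammar for $L$ in Chomsky normal form, with axiom $S$ and $\nu$ nonterminals, all of them useful. For each nonterminal $A$, fix a terminal yield $y_A$ and terminal strings $u_A,z_A$ such that $S$ derives $u_AAz_A$.

Build a graph whose vertices are the nonterminals and one sink. A production $A\to BC$ gives an edge from $A$ to $B$ labelled $\varepsilon$ and an edge from $A$ to $C$ labelled $y_B$. A production $A\to x$ gives an edge from $A$ to the sink labelled $x$. The label of every path from $S$ is a prefix of a string of $L$.

For each simple cycle, put in $\Pi$ a pair $(u,v)$, where $v$ labels the cycle and $u$ labels a path from $S$ to its starting vertex. Put in $T$:

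- the strings $u_Ay_Az_A$ for all $A$, $u_Ay_By_Cz_A$ for all $A\to BC$, and $u_Axz_A$ for all $A\to x$;
- for each path from $S$ with at most $2\nu$ edges, a string of $L$ that begins with its label.

The implication from left to right follows from (1). For the converse, let $G$ generate $T$ and satisfy the inequalities. A closed path decomposes into simple cycles, so its label has nonnegative weight. Every symbol occurring in $L$ occurs in $T$, so $\eta$ is defined on it.

*Step 1: all yields of $A$ have the same image under $\eta$.* Every $w\in T$ has $\eta(w)=s^{-1}$. Cancelling the contexts gives $\eta(y_A)=\eta(y_B)\eta(y_C)$ for $A\to BC$, and $\eta(y_A)=\eta(x)$ for $A\to x$. The claim follows by induction on derivations.

*Step 2: the label of every path from $S$ runs from $s$.* Take a counterexample with as few edges as possible. It has more than $2\nu$ edges, so it leaves some vertex three times. Its label is thus $uv_1v_2z$, where $v_1$ and $v_2$ label nonempty closed paths at that vertex and $z$ labels a nonempty path. By minimality, the strings $uz$, $uv_1z$, $uv_2z$ and $uv_1v_2$ all run from $s$.

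Let $\alpha\Rightarrow\beta$ be the rule of $v_2$, so that $|\beta|\ge|\alpha|$. Let $\zeta$ be the left side of the rule of $z$. The stacks after $u$ and after $uv_1$ have the forms $\delta\alpha$ and $\delta_1\alpha$, and both end with $\zeta$. Replacing $\alpha$ by $\beta$ does not shorten their longest common suffix. Hence $\delta\beta$ and $\delta_1\beta$ share a suffix of length $|\zeta|$.

Now $\delta\beta$ ends with $\zeta$, because $uv_2z$ runs. So $\delta_1\beta$ also ends with $\zeta$, and $uv_1v_2z$ runs. This is a contradiction.

*Step 3: every $w\in L$ is a sentence.* Let $ux$ be a prefix of $w$ with $x\in\Sigma$, and assume inductively that $u$ runs from $s$. In a parse tree of $w$, the branch leading to this $x$ gives a path with label $u'x$. The string $u'$ is obtained from $u$ by replacing the yields of the left siblings with the chosen yields. By Step 1, $\eta(u')=\eta(u)$. By Step 2, $u'x$ runs. Thus $u$ and $u'$ produce the same stack, and $ux$ runs.

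It follows that $w$ runs. It leaves the stack $s\,\eta(w)=s\,\eta(y_S)$, and this is empty because $T$ contains a yield of $S$. ∎

### 5.2. Three symbols, or one primitive category

**Theorem 5.2.** *Let $G_0$ be simple, over any alphabet $\Sigma$, and let $L=\mathcal L(G_0)$. Then $L$ has a characteristic sample in the class of all rigid simple PGs of order $1/2$ over $\Sigma$ in each of the following cases:*

*(i) the Parikh vectors of $L$ span a subspace of $\mathbb Q^\Sigma$ of codimension at most 1;*

*(ii) $|\Sigma|\le3$;*

*(iii) $G_0$ has a single primitive category.*

*Proof.* A finite language is its own characteristic sample, so let $L$ be infinite. Take $T$ and $\Pi$ from Lemma 5.1, and write $h_0=h_{G_0}$. We have $h_0(v)\ge0$ for all $(u,v)\in\Pi$. It suffices to enlarge $T$ by finitely many sentences that force the same inequalities on every $G$ generating them.

(i) Add sentences whose Parikh vectors span the subspace. By (1), every $G$ that generates them satisfies
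$$h_G=h_0+tg\quad\text{for some }t\in\mathbb Z,$$
where $g$ generates the group of integer linear forms vanishing on the subspace (possibly $g=0$).

Let $(u,v)\in\Pi$. If $g(v)=0$, then $h_G(v)=h_0(v)\ge0$. If $g(v)\ne0$, the quotient
$$\frac{1+h_0(u)+t\,g(u)}{|h_0(v)+t\,g(v)|}$$
has finite limits as $t\to\pm\infty$. It is therefore bounded on the integers $t$ where it is defined. Choose a positive integer $j$ above this bound, and add a sentence that begins with $uv^j$. If $h_G(v)<0$, then $1+h_G(uv^j)<0$, contrary to (1).

(ii) Take two sentences of different lengths. Both have weight $-1$, so their Parikh vectors, being distinct, are linearly independent. Case (i) applies.

(iii) In $G_0$ a stack is determined by its height. Fix $w\in L$. It turns $s$ into the empty stack, and hence turns $s^{i+1}$ into $s^i$ for every $i\ge0$.

Let $(u,v)\in\Pi$, put $j=h_0(v)\ge0$, and choose $z$ with $uz\in L$. The string $uvw^j$ runs from $s$ and produces the same stack as $u$. So $uvw^jz\in L$. Add $w$, $uz$ and $uvw^jz$ to $T$. A grammar $G$ generating these three strings gives each of them weight $-1$, so $h_G(v)=j\ge0$. ∎

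The usual route to learnability in this area is finite elasticity [11, 5]. It is not available here.

**Example 5.3.** For $n\ge1$, consider the rules
$$a:\ \varepsilon\Rightarrow s^n,\qquad b:\ s^{n+1}\Rightarrow\varepsilon,\qquad c:\ \varepsilon\Rightarrow s .$$
The string $w_j=a(ab)^jc^jb$ is a sentence iff $j\le n+1$. The $n$-th language thus contains $w_1,\dots,w_{n+1}$ and omits $w_{n+2}$. So the class has infinite elasticity even with three symbols and one primitive category.

### 5.3. Ordered primitive categories: two symbols

As in the classical case studied by Seginer [16], two suitable sentences leave only finitely many candidate languages.

**Proposition 5.4.** *Let $|\Sigma|=2$. In the class of rigid PGs of order $1/2$ with arbitrary finite posets, every language has a characteristic sample.*

*Proof.* Let $L$ be an infinite language of the class, and take $w,w'\in L$ of different lengths. Their Parikh vectors are independent. So both symbols occur in $ww'$, and all grammars generating $w$ and $w'$ have the same weight function $h$.

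For each symbol $x$, fix a prefix $ux$ of $w$ or $w'$. In a grammar generating $w$ and $w'$, perform all contractions inside the category of $x$. This does not change its action on stacks. No factor $p^lq$ remains, since it would block every run. The category is therefore a sequence of $i$ primitive atoms followed by $i+h(x)$ left adjoints. As $ux$ runs, $i\le1+h(u)$.

The widths are thus bounded in terms of $w$ and $w'$. After discarding unused primitive categories other than $s$, only finitely many grammars remain up to renaming. So finitely many languages of the class contain $w$ and $w'$. For each of them that does not contain $L$, add to $\{w,w'\}$ one string of $L$ that it omits. ∎

*Proof of Theorem 3.4.* All the classes concerned are recursively enumerable. The positive statements follow from Lemma 3.1, together with Theorem 5.2(ii) for part 1, Proposition 5.4 for part 2 and Theorem 5.2(iii) for part 3.

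In the remaining cases of part 1, we have $|\Sigma|\ge4$, $k\ge2$ or $o\ge1$. These are covered by Corollary 4.7, Corollary 4.8 and Proposition 4.10 respectively, each with two primitive categories. Part 2 has the further case $|\Sigma|=3$, which is covered by Theorem 4.9. Crowded families prevent learning by Lemma 3.3, and all the families used at order 1/2 are crowded. This also proves part 4. ∎

## 6. Conclusion

The non-learnability theorem of [5] can be lowered to four symbols and two primitive categories, and no further. At that size the class already contains a dense chain of limit points, so neither a finite team nor a fixed probability of success restores learnability. Lemma 5.1 explains the threshold. After a suitable finite sample, a simple grammar can miss a sentence only by giving negative weight to a pump. Over three symbols, the weights of an infinite language have at most one free parameter, and finitely many further examples exclude this.

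Some cases are not treated here: $k$-valued grammars over one symbol with $k\ge2$, and grammars with one primitive category that are not rigid of order 1/2. For rigid grammars of order 1 over two symbols we have shown a limit point, but not a crowded family. Finally, our learners work by enumeration, and we have not determined whether the learnable classes admit efficient algorithms.
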